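# A short proof of the excess risk bound for density-convoluted tensor support vector machines

Claude

*Autonomous unpublished manuscript*

Wang, Zhou, Yang and Mai proved that the excess risk of the density-convoluted tensor support vector machine (DCT-SVM) is $O_p(n^{-1/4})$. Both their proof and the shorter textbook route rely on the symmetrization and contraction inequalities. This paper gives a self-contained proof that uses neither. It compares two maximizers that differ by one observation, averages the comparison over a Poisson sample size, and computes a variance. The proof needs no condition on the shape of the kernel and gives the dimension-free rate $O_p(n^{-1/2})$. We also show that the accompanying result on the 0-1 risk needs a stronger hypothesis, and we prove a corrected version.

AMS 2000 subject classifications: Primary 62H30; secondary 60E15.

Keywords and phrases: Excess risk, Large-margin classification, Poissonization, Support vector machines, Tensor data classification.

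## 1. INTRODUCTION

Predictors in imaging and online advertising often arrive as multi-way arrays, and a low-rank coefficient keeps a linear classifier for such data manageable. DCT-SVM, introduced by Wang, Zhou, Yang and Mai [15], combines a CANDECOMP/PARAFAC (CP) coefficient with the smoothed hinge loss of [14]. Theorem 1 of [15] states that its excess risk is $O_p(n^{-1/4})$ when the tuning parameter is of order $n^{-1/2}$. The proof uses a second-order expansion, a lower bound on curvature, three tail bounds, a localization step, and two rounds of symmetrization and contraction.

The simplest earlier route that we know is the Rademacher bound for linear predictors [3]; see [12, Chapter 26] and [1, Chapter 9] for expositions and [16] for a tensor version. It has three parts. Symmetrization introduces a second sample and random signs. The contraction inequality [8, 9] then removes the loss, by an induction over the observations that compares pairs of maximizers. A variance calculation finishes the argument. This route already gives the rate $n^{-1/2}$, so that rate should be regarded as known.

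In this work, we keep the variance calculation and dispense with the other two parts. The loss $\phi(t)$ is nonincreasing, while $t+\phi(t)$ is nondecreasing. By the first property, adding an observation to a fit can only raise that observation's margin. By the second, the resulting drop in its loss is at most the rise in its margin. Margins are linear in the data, so with a Poisson sample size their expected rise is controlled by the variance of a single vector sum. The argument has no random signs and no induction, and the only probabilistic inequalities it quotes are those of Cauchy–Schwarz and Markov. It yields the same constant as the Rademacher route.

The individual devices are classical. Poisson sample sizes go back to Kac [5], and our averaging step is an elementary case of the Mecke equation [7, Theorem 4.1]. The comparison of maximizers is the exchange argument of monotone comparative statics [13]. Studying generalization by changing one observation is the idea behind algorithmic stability [4]; see [11] for a recent account. Stability bounds usually rest on convexity or a growth condition, which makes the solution move little. We use only the direction in which one margin moves, so the nonconvex CP constraint causes no difficulty. We are not aware of an earlier proof that combines these devices in this way.

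There are other approaches that we do not pursue. In particular, PAC-Bayes arguments [6, 10] obtain dimension-free bounds from a Gaussian perturbation of the coefficient, a change of measure and exponential moments.

### 1.1 Notations and structure

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. Further, $\langle\mathcal B,\mathcal X\rangle=\mathrm{vec}(\mathcal B)^\top\mathrm{vec}(\mathcal X)$, the symbol $\circ$ denotes the outer product, $t_+=\max\{t,0\}$, and $\mathrm{sign}(0)=1$.

Section 2 defines the estimator. Section 3 states the results, and Section 4 discusses the scope of the method. The Appendix contains all proofs.

## 2. METHODOLOGY

### 2.1 Linear tensor classifiers with CP decomposition

Let $(y_i,\mathbf z_i,\mathcal X_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf z,\mathcal X)\in\{-1,1\}\times\mathbb R^{p_0}\times\mathbb R^{p_1\times\cdots\times p_M}$. Labels are predicted by the sign of $f_{\boldsymbol\theta}=\alpha_0+\mathbf z^\top\boldsymbol\alpha+\langle\mathcal B,\mathcal X\rangle$. With

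$$
\boldsymbol\theta=(\alpha_0,\boldsymbol\alpha^\top,\mathrm{vec}(\mathcal B)^\top)^\top,\qquad 
\mathbf u=y\,(1,\mathbf z^\top,\mathrm{vec}(\mathcal X)^\top)^\top,
$$

the margin $yf_{\boldsymbol\theta}$ equals $\boldsymbol\theta^\top\mathbf u$. The tensor coefficient has the form

$$
\mathcal B=\sum_{r=1}^R\boldsymbol\beta^{(1r)}\circ\cdots\circ\boldsymbol\beta^{(Mr)},
$$

with factor matrices $\mathbf B_m=(\boldsymbol\beta^{(m1)},\dots,\boldsymbol\beta^{(mR)})$. The first rows of $\mathbf B_1,\dots,\mathbf B_{M-1}$ consist of ones, and the first row of $\mathbf B_M$ is nonincreasing. Each $\boldsymbol\theta$ in this model is understood to come with its factors, and its penalty is

$$
J(\boldsymbol\theta)=\|\boldsymbol\alpha\|^2+\sum_{m=1}^M\|\mathbf B_m\|^2 .
$$

### 2.2 The density-convoluted loss

For a kernel $K$ and a bandwidth $\delta>0$, the loss is

$$
\phi(t)=\int_{-\infty}^{\infty}(1-\delta v-t)_+\,K(v)\,\mathrm dv. \tag{2.1}
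$$

For every $c$, the function $(c-t)_+$ is nonincreasing in $t$, and $t+(c-t)_+=\max\{t,c\}$ is nondecreasing. Averaging against the probability density $K$ shows that

$$
\phi(t)\ \text{is nonincreasing and}\ \psi(t):=t+\phi(t)\ \text{is nondecreasing}. \tag{2.2}
$$

In particular, $\phi$ is 1-Lipschitz. Define

$$
L(\boldsymbol\theta)=\mathbb E\,\phi(\boldsymbol\theta^\top\mathbf u),\qquad 
L_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\phi(\boldsymbol\theta^\top\mathbf u_i).
$$

The DCT-SVM estimator is any measurable choice of

$$
\hat{\boldsymbol\theta}\in\operatorname*{argmin}_{\boldsymbol\theta\in\Theta}\,\{L_n(\boldsymbol\theta)+\lambda J(\boldsymbol\theta)\}, \tag{2.3}
$$

where $\Theta$ is the part of the CP model on which $\max\{|\alpha_0|,\|\boldsymbol\alpha\|,\|\mathcal B\|\}\le\Pi'$.

## 3. LEARNING THEORY

We need only the following condition on the kernel.

**Assumption 1.** *The kernel $K$ is a probability density for which (2.1) is finite.*

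Finiteness is implicit in [15], since the excess risk is undefined without it. That paper also requires $K$ to be symmetric and bounded away from zero on a large interval.

The rest of the setting is that of [15]. We have $\max\{\|\mathbf z\|,\|\mathcal X\|\}\le\Pi$ almost surely, so that

$$
\|\mathbf u\|\le a:=\sqrt{1+2\Pi^2},\qquad \|\boldsymbol\theta\|\le b:=\sqrt3\,\Pi'\quad\text{for }\boldsymbol\theta\in\Theta .
$$

The target $\boldsymbol\theta^*$ minimizes $L$ over the CP model and lies in the search region $\Theta$, as the first step of the proof in [15] also requires. Put $J^*=J(\boldsymbol\theta^*)$, and define the excess risk by $\mathcal R(\boldsymbol\theta)=L(\boldsymbol\theta)-L(\boldsymbol\theta^*)$.

**Theorem 1.** *Under Assumption 1, for all $n\ge1$ and $\lambda>0$,*

$$
\mathbb E\,\mathcal R(\hat{\boldsymbol\theta})\le\frac{2ab}{\sqrt n}+\lambda J^*. \tag{3.1}
$$

*Hence, if $\lambda\asymp n^{-1/2}$, then $\mathcal R(\hat{\boldsymbol\theta})=O_p(n^{-1/2})$, and in particular $\mathcal R(\hat{\boldsymbol\theta})=O_p(n^{-1/4})$.*

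This contains Theorem 1 of [15]. The dimensions, the rank, the kernel and the bandwidth enter (3.1) only through $J^*$, so all of them may vary with $n$. The rate is then $n^{-1/2}$ when $J^*$ stays bounded, and the rate $n^{-1/4}$ holds as long as $J^*=O(n^{1/4})$. The proof in [15] treats $J^*$ as a constant and absorbs it into $G_0$ and $C_1$. Example 2 in the Appendix shows that some control of $J^*$ is necessary.

Next, let $\mathcal R_{0-1}(\boldsymbol\theta)$ be the misclassification probability of $\mathrm{sign}(f_{\boldsymbol\theta})$ minus the Bayes error. Theorem 2 of [15] asserts that $\mathcal R_{0-1}(\hat{\boldsymbol\theta})=O_p(n^{-1/8})$ whenever the model contains a Bayes classifier. Example 1 in the Appendix shows that this hypothesis is not enough. The reason is that the comparison inequalities of [2, 17] measure the excess $\phi$-risk against all measurable functions. With the matching hypothesis, their standard argument gives the following result.

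**Theorem 2.** *In the setting of Theorem 1, suppose that $K$ is symmetric, that $K\le\kappa$, and that $f_{\boldsymbol\theta^*}$ minimizes $\mathbb E\,\phi(yf(\mathbf z,\mathcal X))$ over all measurable $f$. Then*

$$
\mathcal R_{0-1}(\hat{\boldsymbol\theta})^2\le\frac{8\kappa}{\delta}\,\mathcal R(\hat{\boldsymbol\theta}).
$$

*Hence $\mathcal R_{0-1}(\hat{\boldsymbol\theta})=O_p(n^{-1/4})$ for fixed $\delta$ and $\lambda\asymp n^{-1/2}$.*

The Gaussian and Epanechnikov kernels both satisfy these kernel conditions.

## 4. DISCUSSION

The proof of Theorem 1 uses property (2.2), the two norm bounds and the nonnegativity of the penalty. It therefore applies unchanged to the hinge, logistic and Huberized losses, and to Tucker or sparsity constraints in place of the CP constraint. Its economy comes from the monotonicity of the loss, which the general contraction inequality does not exploit. As in [15], the result concerns a global minimizer of (2.3), and it gives no guarantee for other stationary points.

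## A. APPENDIX: TECHNICAL PROOFS

We prove two lemmas and then deduce Theorem 1. Maximizers are taken over a finite list $T$ of vectors, and ties are always resolved in favor of the earliest entry.

**Lemma 1.** *(An added observation cannot lower its own margin.) Let $F:T\to\mathbb R$, let $\mathbf v$ be a vector, and put $G(\boldsymbol\theta)=F(\boldsymbol\theta)-\phi(\boldsymbol\theta^\top\mathbf v)$. The maximizers $\boldsymbol\theta_F$ of $F$ and $\boldsymbol\theta_G$ of $G$ satisfy $\boldsymbol\theta_F^\top\mathbf v\le\boldsymbol\theta_G^\top\mathbf v$.*

*Proof.* Suppose not. Then $\phi(\boldsymbol\theta_G^\top\mathbf v)\ge\phi(\boldsymbol\theta_F^\top\mathbf v)$, and so

$$
0\le G(\boldsymbol\theta_G)-G(\boldsymbol\theta_F)\le F(\boldsymbol\theta_G)-F(\boldsymbol\theta_F)\le0 .
$$

Thus both vectors maximize both functions. The rule for ties gives $\boldsymbol\theta_F=\boldsymbol\theta_G$, a contradiction. □

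**Lemma 2.** *The variable $W=\sup_{\|\boldsymbol\theta\|\le b}\{L(\boldsymbol\theta)-L_n(\boldsymbol\theta)\}$ satisfies $\mathbb EW\le2ab/\sqrt n$.*

*Proof.* By continuity and monotone convergence, we may replace the ball by a finite list $T$ of its points. Subtracting a constant from $\phi$ affects neither $W$ nor (2.2), so we may assume $\phi(0)=0$. Then $|\phi(\boldsymbol\theta^\top\mathbf u)|\le ab$ on $T$.

Extend the sample to an infinite i.i.d. sequence. For $k\ge0$, let $\boldsymbol\theta_k$ be the maximizer over $T$ of

$$
D_k(\boldsymbol\theta)=nL(\boldsymbol\theta)-\sum_{i=1}^k\phi(\boldsymbol\theta^\top\mathbf u_i).
$$

We must show that $\mathbb E\max_TD_n\le2ab\sqrt n$.

Write $\boldsymbol\mu=\mathbb E\mathbf u$ and $\Psi(\boldsymbol\theta)=\mathbb E\,\psi(\boldsymbol\theta^\top\mathbf u)=\boldsymbol\theta^\top\boldsymbol\mu+L(\boldsymbol\theta)$. For $k\ge1$,

$$
k\,\mathbb E\Psi(\boldsymbol\theta_{k-1})
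=k\,\mathbb E\psi(\boldsymbol\theta_{k-1}^\top\mathbf u_k)
\le k\,\mathbb E\psi(\boldsymbol\theta_k^\top\mathbf u_k)
=\mathbb E\sum_{i=1}^k\psi(\boldsymbol\theta_k^\top\mathbf u_i). \tag{A.1}
$$

The first step holds because $\mathbf u_k$ is independent of $\boldsymbol\theta_{k-1}$. The second follows from Lemma 1, since $\psi$ is nondecreasing. The third holds because $\boldsymbol\theta_k$ is a symmetric function of $\mathbf u_1,\dots,\mathbf u_k$.

Let $N$ be Poisson with mean $n$, independent of the sequence. Multiply (A.1) by $\mathrm P(N=k)$ and sum over $k\ge1$. Since $k\,\mathrm P(N=k)=n\,\mathrm P(N=k-1)$, we obtain

$$
n\,\mathbb E\Psi(\boldsymbol\theta_N)\le\mathbb E\sum_{i=1}^N\psi(\boldsymbol\theta_N^\top\mathbf u_i).
$$

Substituting the definitions of $\Psi$ and $\psi$ and rearranging gives

$$
\mathbb E D_N(\boldsymbol\theta_N)\le\mathbb E\Big[\boldsymbol\theta_N^\top\Big(\sum_{i=1}^N\mathbf u_i-n\boldsymbol\mu\Big)\Big]\le ab\sqrt n .
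$$

The last step is the Cauchy–Schwarz inequality, because conditioning on $N$ shows that

$$
\mathbb E\Big\|\sum_{i=1}^N\mathbf u_i-n\boldsymbol\mu\Big\|^2
=\mathbb EN\cdot\mathbb E\|\mathbf u-\boldsymbol\mu\|^2+\mathrm{Var}(N)\,\|\boldsymbol\mu\|^2
=n\,\mathbb E\|\mathbf u\|^2\le na^2 .
$$

Finally, $D_n$ and $D_N$ differ by $|N-n|$ terms, each at most $ab$ in absolute value. As $\mathbb E|N-n|\le\sqrt n$,

$$
\mathbb E\max_TD_n\le\mathbb ED_N(\boldsymbol\theta_N)+ab\,\mathbb E|N-n|\le2ab\sqrt n. \qquad\square
$$

*Proof of Theorem 1.* By (2.3) and $J\ge0$, we have $L_n(\hat{\boldsymbol\theta})\le L_n(\boldsymbol\theta^*)+\lambda J^*$. Therefore

$$
L(\hat{\boldsymbol\theta})\le W+L_n(\boldsymbol\theta^*)+\lambda J^* .
$$

Taking expectations, and using $\mathbb EL_n(\boldsymbol\theta^*)=L(\boldsymbol\theta^*)$ and Lemma 2, gives (3.1). Since $\mathcal R(\hat{\boldsymbol\theta})\ge0$, the rates follow from Markov's inequality. □

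This completes the proof of the main theorem. The remaining arguments support the other statements in Section 3.

*Proof of Theorem 2.* From (2.1), $\phi'(t)=-\int_{-\infty}^{(1-t)/\delta}K(v)\,\mathrm dv$. So $\phi$ is convex, $\phi'$ is $(\kappa/\delta)$-Lipschitz, and $\phi'(0)\le-1/2$ by symmetry. With $g=\mathbb E(y\mid\mathbf z,\mathcal X)$, it follows that

$$
\phi'(0)gt\le\mathbb E\{\phi(yt)\mid\mathbf z,\mathcal X\}-\phi(0)\le\phi'(0)gt+\frac{\kappa t^2}{2\delta}.
$$

The middle expression is thus nonnegative when $gt\le0$, and it is at most $-\delta g^2/(8\kappa)$ when $t=\delta g/(2\kappa)$.

Fix $\boldsymbol\theta$ and let $A=\{\mathrm{sign}(f_{\boldsymbol\theta})\ne\mathrm{sign}(g)\}$, so that $\mathcal R_{0-1}(\boldsymbol\theta)=\mathbb E(|g|\mathbb I_A)$. Replacing $f_{\boldsymbol\theta}$ by $\delta g/(2\kappa)$ on $A$ lowers its $\phi$-risk by at least $\delta\,\mathbb E(g^2\mathbb I_A)/(8\kappa)$. By hypothesis, the new risk is still at least $L(\boldsymbol\theta^*)$. Hence

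$$
\mathcal R(\boldsymbol\theta)\ge\frac{\delta}{8\kappa}\mathbb E(g^2\mathbb I_A)\ge\frac{\delta}{8\kappa}\mathcal R_{0-1}(\boldsymbol\theta)^2 .
$$

Take $\boldsymbol\theta=\hat{\boldsymbol\theta}$ and apply Theorem 1. □

Both examples below use the Gaussian kernel, $\lambda\asymp n^{-1/2}$ and a large fixed $\Pi'$. The function $C(t)=\frac34\phi(t)+\frac14\phi(-t)$ is then strictly convex and coercive with $C'(0)<0$, so it has a unique minimizer $c>0$.

**Example 1.** *A linear Bayes classifier does not imply 0-1 consistency.* Let $\mathcal X=0$ and $p_0=1$. With probability $1-q$, draw $z$ uniformly from $\{-1,1\}$ and let $y=z$ with conditional probability $3/4$. With probability $q$, set $(z,y)=(1/2,-1)$. The linear rule $\mathrm{sign}(z-3/4)$ is a Bayes classifier, and

$$
L=\frac{1-q}{2}\{C(\alpha+\alpha_0)+C(\alpha-\alpha_0)\}+q\,\phi(-\alpha_0-\alpha/2).
$$

The unique minimizer $(\alpha_0^*,\alpha^*)$ tends to $(0,c)$ as $q\to0$. Fix $q>0$ so small that $\alpha_0^*+\alpha^*/2>0$. Theorem 1 and compactness give $(\hat\alpha_0,\hat\alpha)\to(\alpha_0^*,\alpha^*)$ in probability. With probability tending to one, the point $z=1/2$ is therefore misclassified and $\mathcal R_{0-1}(\hat{\boldsymbol\theta})\ge q$.

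**Example 2.** *When the model varies with $n$, the term $\lambda J^*$ cannot be dropped.* Take $M=2$, $R=n^2$ and $\mathbf z=0$. Let $\mathbf A$ be the $(R+1)\times R$ matrix formed by a zero row above $R^{-1/2}\mathbf I_R$. Put $\mathcal X=s\mathbf A$, where $s$ is a uniform sign and $\mathrm P(y=s\mid s)=3/4$. With $t=\langle\mathcal B,\mathbf A\rangle$,

$$
L=\tfrac12\{C(t+\alpha_0)+C(t-\alpha_0)\}\ge C(t).
$$

The minimum $C(c)$ is attained in $\Theta$. Indeed, take $\alpha_0=0$, let $\mathbf B_1$ be a row of ones above $\mathbf I_R$, and let $\mathbf B_2=cR^{-1/2}\mathbf I_R$, so that $t=c$ and $\|\mathcal B\|=\sqrt2\,c$.

Let $\mathbf H$ be $\hat{\mathbf B}_1$ without its first row. Comparing $\hat{\boldsymbol\theta}$ with the point at which all free parameters vanish gives $\lambda(\|\mathbf H\|^2+\|\hat{\mathbf B}_2\|^2)\le\phi(0)$. Hence

$$
|\hat t|=\frac{|\langle\mathbf H,\hat{\mathbf B}_2\rangle|}{\sqrt R}\le\frac{\phi(0)}{2\lambda n}\to0,
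$$

and $\liminf_n\mathcal R(\hat{\boldsymbol\theta})\ge C(0)-C(c)>0$.
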